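# How much of a cascade is worth exploring? Minimax regret of influence maximization from local observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online influence maximization model of Lugosi, Neu and Olkhovskaya, a learner seeds one of $n$ vertices in each of $T$ independent sparse random graphs. It earns the size of the seed's component and competes with the top $\alpha$-fraction of the vertices. In the supercritical regime, those authors obtain regret $n\cdot\widetilde O(\sqrt T)$ by exploring a slowly growing number of vertices around the seed. We study the minimax regret as a function of the number $k$ of vertices explored per round, and prove upper and lower bounds that match up to constant factors over a wide range of $(n,k,T,\alpha)$.

For fixed $\alpha$ and $\log^2 n\lesssim T\le n^{1/4}$, the minimax regret is of order $n\sqrt T$ for every budget from $\log T$ to $n/\log n$. Seeing the whole graph improves it by a factor of order exactly $\sqrt{\log n}$. For $\log T\lesssim k\le\sqrt n$ and all $T\le n^{1/4}$, it is of order
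$$n\min\{\sqrt T,\ 1+T\log\log k/\log k\}.$$
In particular, when $n\to\infty$ and $k\to\infty$ arbitrarily slowly, the regret per vertex is bounded by a constant that depends on neither $T$ nor $\alpha$.

## 1 Introduction

Influence maximization asks where to place a piece of information in a network so that it spreads widely (Kempe, Kleinberg and Tardos, 2003). In its online versions, the transmission probabilities have to be learned from repeated trials. Lugosi, Neu and Olkhovskaya (2019, 2021) showed that this is possible in sparse inhomogeneous random graphs even if only a small neighborhood of the seed is observed.

For general supercritical graphs, their algorithm explores the seed's component until it has counted $k(n)$ vertices, where $k(n)\to\infty$ arbitrarily slowly. It then passes one bit, the outcome of the count, to a bandit algorithm. For large $n$, its regret against the top $\alpha$-fraction of the vertices is $O(n\alpha^{-1}\sqrt T\log^{3/2}T)$ (Lugosi et al., 2021, Section 2.2). They regard the dependence on $T$ as nearly optimal because of the $\Omega(\sqrt T)$ lower bound for multi-armed bandits.

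That lower bound does not apply to a learner that remembers what it explored. A search from the seed passes many other vertices and reveals something about each. Any one observation is very noisy, but quantile regret only asks for *some* vertex among the top $\alpha n$. The learner can therefore choose the rare vertex about which the evidence happens to be overwhelming. We determine how much this is worth.

- **A lower bound.** If $\alpha T\ge\log^2 n$, a learner that adaptively explores up to $\alpha n/\log n$ vertices per round still has regret $\Omega(n\sqrt{T/\alpha})$. This rate is attained with $O(\log T)$ explored vertices.
- **An algorithm that beats $\sqrt T$.** In the asymptotic regime of Lugosi et al., with the same budget $k(n)$, the normalized regret can be reduced from $\alpha^{-1}\sqrt T\log^{3/2}T$ to a constant.
- **The trade-off.** Both statements follow from one formula for the minimax regret, which is tight without logarithmic slack.

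Section 2 states the lower bounds. Section 3 presents the algorithm and the resulting minimax rates, and Section 4 discusses related work. Section 5 collects facts on the giant component. The proofs of the main results are in Sections 6 and 7.

### 1.1 Problem setup

Let $V=[n]$, and let $P=(p_{ij})$ be an unknown symmetric matrix with zero diagonal. The graphs $G_1,\dots,G_T$ are independent copies of a graph $G$ that contains each edge $\{i,j\}$ independently with probability $p_{ij}$. We write $\mathcal C_i$ for the component of $i$ and call $c_i=\mathbb E|\mathcal C_i|$ the influence of $i$.

A *probe* of a vertex returns its list of neighbors. Given a budget $1\le k\le n$, round $t$ proceeds as follows.

1. Using past observations, the learner selects any vertex $A_t\in V$.
2. It makes at most $k$ adaptive probes in $G_t$. The first is at $A_t$. Each later one is at a vertex returned by an earlier probe of the same round.
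3. It earns the size of the component of $A_t$ in $G_t$, without being told this number.

Thus one probe reveals the degree of the seed, $k$ probes suffice to count its component up to $k$, and $n$ probes reveal the whole component.

For $\alpha\in(0,1/2]$, let $c^*_\alpha$ be the $(\lfloor\alpha n\rfloor+1)$-st largest influence. As in Lugosi et al. (2021), performance is measured by the quantile regret
$$R_T^\alpha=\mathbb E\sum_{t=1}^T\,(c^*_\alpha-c_{A_t}).$$

### 1.2 Supercritical inhomogeneous random graphs

Fix $L\ge9$. Let $\mathcal P_n$ be the class of matrices $P$ such that
$$\frac1L\le np_{ij}\le L\quad(i\ne j),\qquad\text{the largest eigenvalue of }P\text{ is at least }1+\frac1L .$$
For suitable $L$ and large $n$, this class contains the model $G(n,\kappa)$ of Bollobás, Janson and Riordan (2007) for any continuous, positive, supercritical kernel $\kappa$. The same holds for any supercritical stochastic block model with positive entries.

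The learner knows $n,k,T,\alpha$ and $L$. The minimax regret $\mathcal R$ is the infimum over learners of $\sup_{P\in\mathcal P_n}R_T^\alpha$.

Throughout, $n$ exceeds a constant depending on $L$. The symbols $\gamma$ and $C$ denote small and large positive constants that depend only on $L$ and may change from line to line. Constants with subscripts are fixed. We write $\asymp$ for equality up to such constants.

## 2 The limits of exploration

Put $\bar n=\min\{kT,n\}$ and
$$\ell=\log(2+\bar n),\qquad m=\frac{kT}{n},\qquad d=\frac{\ell}{\log(1+\ell)}+\sqrt{m\ell}.$$
The learner comes across about $e^\ell$ vertices, and a typical vertex is encountered about $m$ times. The quantity $d$ measures the largest chance excess in the number of edges seen at any of them. Our rate is
$$\Psi=\min\Big\{T,\ \frac Td\log(1+z)\Big\},\qquad\text{where}\quad z=\frac{\min\{1,d/\sqrt T\}}{\sqrt\alpha}.\tag{1}$$
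When $d\le C\sqrt{\alpha T}$, this reduces to the bandit rate $\Psi\asymp\min\{T,\sqrt{T/\alpha}\}$.

We use two assumptions, whose exponents we have not optimized.

**Assumption 1.** $1/\alpha\le L\,\bar n^{1/200}$.

**Assumption 2.** Either $kT\le n^{9/10}$ or $\alpha T\ge\log^2n$.

The first says that near-optimal vertices are not too rare. The second only excludes very short horizons combined with very large budgets.

**Theorem 1.** *Under Assumptions 1 and 2, for every learner with budget $k$ there is a Chung–Lu model $P\in\mathcal P_n$, with $p_{ij}=w_iw_j/n$ and only two values of the weights, on which*
$$R_T^\alpha\ge\gamma\,n\,(1+\Psi).$$
*For $k=n$, this holds even if all of $G_t$ is revealed after round $t$.*

The difficulty in the proof is that the total information collected by the learner can be enormous, so a bound on the divergence between two instances does not help. We instead control the likelihood ratios of all vertices simultaneously.

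The same method applies to the feedback that the algorithms of Lugosi et al. actually use. Call a learner *anonymous* if it sees only a value $f(G_t,A_t)$ that can be computed with $k$ probes and is invariant under relabeling of the vertices. Degrees and censored component sizes are examples.

**Proposition 2.** *Under Assumption 1, if $k\le n/(36T^2)$, every anonymous learner has $R_T^\alpha\ge\gamma n\min\{T,\sqrt{T/\alpha}\}$ for some $P\in\mathcal P_n$.*

Both results are proved in Section 6.

## 3 Learning from the explored vertices

### 3.1 The algorithm

Degrees need not rank vertices by influence in a general graph of $\mathcal P_n$, but a modified degree does. Let $h=\lceil\ell/\gamma_0\rceil$, and call a vertex *big* if its component has at least $h$ vertices. Consider the number of neighbors of $v$ that remain big after $v$ is deleted. This number is approximately Poisson, and its mean is, up to a small error, an increasing function of $c_v$ (Lemma 7).

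Our algorithm measures this statistic at vertices that it meets by chance, and keeps those with the most extreme values. Candidates are set aside in pools that the search does not enter, which makes their statistics conditionally independent. A random coloring separates the edges that cause a meeting from the edges that are counted.

The constants $\gamma_0,\gamma_1,\gamma_3$ and $C_0$ are specified in the proofs. We need one bandit subroutine.

> **Algorithm 1: Index$(Q,t,a)$**
>
> **Parameters:** a list $Q=(v_1,\dots,v_M)$, a horizon $t$, and $a\in(0,1]$.
>
> **Initialization:** keep the first $\min\{M,\lceil\sqrt{t/a}\,\rceil\}$ entries and set $b_i=\sqrt{at}/(1+ai)^2$.
>
> **In each round**, select an entry maximizing $(S_i+b_i)/\tau_i$. Here $\tau_i$ is its number of previous selections and $S_i$ its total observed reward. The index is infinite if $\tau_i=0$.

> **Algorithm 2: Screen**
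>
> **If $d\le C_0\sqrt{\alpha T}$**, let $Q$ consist of $\lceil\sqrt{T/\alpha}\,\rceil$ independent uniform vertices. Run Index$(Q,T,\alpha)$, with observed reward $1$ when the seed is big and $0$ otherwise.
>
> **Otherwise**, set $M=\lceil k^{1/50}\rceil$ and $N=k^{1/15}$, and let $Q$ contain one arbitrary vertex. Run epochs of lengths $t=1,2,4,\dots$ until time $T$, as follows.
>
> 1. Set $m_t=kt/n$ and $r=\lceil\gamma_1m_t\rceil$. Draw $M$ disjoint pools uniformly from $V\setminus Q$, each of size $\lceil N/\min\{1,m_t\}\rceil$. Let $U$ be their union.
> 2. In each round $s$ of the epoch:
>    - If $d\ge\sqrt T$, select the first entry of $Q$. Otherwise follow Index$(Q,t,\gamma_3d^2/T)$.
>    - Run breadth-first search from $A_s$ in $G_s-U$ for at most $\lfloor k/2\rfloor$ probes. The observed reward is the indicator that $A_s$ is big in $G_s-U$.
>    - Color $V\setminus U$ red or blue by fresh fair coins. A vertex $v\in U$ is *met* if it is adjacent to a red vertex probed by the search.
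>    - For each met $v$, compute its *mark*: the number of its blue neighbors that are big in $G_s-U$. If the remaining probes do not suffice, set the marks to zero.
> 3. A vertex is *eligible* if it was met in at least $r$ rounds. Its *score* is the sum of its first $r$ marks plus an independent uniform variable on $[0,1)$.
> 4. Replace $Q$ by the list of the $M$ pool winners. A winner is the eligible vertex of highest score in its pool, or any member of the pool if none is eligible.

**Theorem 3.** *Suppose that Assumption 1 holds, $T\le n^{1/4}$, and $k\ge C_1\log(T+1)$ for a sufficiently large constant $C_1$. Then, for every $P\in\mathcal P_n$, Algorithm 2 satisfies*
$$R_T^\alpha\le C\,n\,(1+\Psi).$$

The proof is in Section 7. If $T$ and $\alpha$ are fixed and $k=k(n)\to\infty$, the hypotheses eventually hold and $\Psi\to0$. Hence
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n}\frac{R_T^\alpha}{n}\le C\qquad\text{for all }T\text{ and }\alpha.\tag{2}$$
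By Proposition 2, no anonymous learner with $k=o(n)$ achieves this.

### 3.2 Minimax rates

Theorems 1 and 3 give $\mathcal R\asymp n(1+\Psi)$ whenever both apply. We spell out the two main cases.

**Corollary 4 (Long horizons).** *Assume the hypotheses of Theorem 3 and $\alpha T\ge\log^2n$. With $x=(k\log n)/n$,*
$$\frac{\mathcal R}{n}\asymp\begin{cases}\sqrt{T/\alpha}, & x\le\alpha,\\[2pt] \sqrt{T/x}\,\log(1+x/\alpha), & \alpha\le x\le1,\\[2pt] \sqrt{T/x}\,\log(1/\alpha), & x\ge1.\end{cases}$$

Indeed, if $x\le\alpha$, then $d\le C\sqrt{\alpha T}$. If $x\ge\alpha$, then $m\ge\log n$, so $d\asymp\sqrt{xT}$.

Thus additional exploration starts to pay off at $k\asymp\alpha n/\log n$. With the entire graph observed, the rate is $n\sqrt{T/\log n}\,\log(1/\alpha)$.

**Corollary 5 (Local exploration).** *If $\alpha\ge1/L$, $T\le n^{1/4}$ and $C_1\log(T+1)\le k\le\sqrt n$, then*
$$\frac{\mathcal R}{n}\asymp\min\Big\{\sqrt T,\ 1+\frac{T\log\log k}{\log k}\Big\}.$$

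Here $d\asymp\ell/\log(1+\ell)$ and $\Psi\asymp\min\{\sqrt T,T/d\}$. If $k\ge T$, then $\ell\asymp\log k$. If $k<T$, both sides are of order $\sqrt T$.

So within this range, the regret is $o(n\sqrt T)$ as $T\to\infty$ exactly when $\log k\gg\sqrt T\log T$. It is $O(n)$ exactly when $\log k=\Omega(T\log T)$.

## 4 Discussion

Our results give a two-sided answer to how far the supercritical bound of Lugosi et al. (2021) can be improved. In their order of limits it can be replaced by a constant. However, beating $\sqrt T$ requires a budget that is either exponential in $\sqrt T$ or nearly linear in $n$. For smaller budgets, a single bit per round is as useful as everything that the search reveals.

**Previous work.** We know of no earlier lower bound for this model. Lower bounds for other online influence models were proved by Carpentier and Valko (2016) and Khim, Jog and Loh (2019). The query cost of offline seeding was studied by Borgs, Brautbar, Chayes and Lucier (2014) and Eckles, Esfandiari, Mossel and Rahimian (2019).

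Estimating outbreak probabilities by truncated exploration also appears in Hu et al. (2018) and Alimohammadi, Borgs and Saberi (2022). Looking for well-connected vertices among those found by local search is an old idea as well (Feld, 1991; Brautbar and Kearns, 2010).

For ordinary bandits with an $\alpha$-fraction of optimal arms, the rate $\sqrt{T/\alpha}$ is known up to logarithmic factors (Zhu and Nowak, 2020; de Heide, Cheshire, Ménard and Carpentier, 2021). Algorithm 1 is a simplified form of the unbalanced exploration of Lattimore (2015). Its bonus is inversely proportional to the number of pulls, as in Simchi-Levi, Zheng and Zhu (2022). We claim no novelty for it.

If each arm is also observed with probability $k/n$, Kocák, Neu and Valko (2016) obtain regret $O(\sqrt{(nT/k)\log n})$ against the best arm. In the last case of Corollary 4, the factor $\log n$ moves to the *denominator*. This needs both the quantile benchmark and the stochastic environment. With adversarial losses and full information, the optimal quantile regret is of order $\sqrt{T\log(1/\alpha)}$ (Negrea et al., 2021).

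**Tightness of the regret bounds.** Theorem 1 has no upper limit on $T$, while Theorem 3 requires $T\le n^{1/4}$. When Assumption 2 fails, our bounds still agree up to a factor $O(\log\log n)$, as noted after the proof of Theorem 1. We do not address the dependence on $L$, or the subcritical regime. The constants in Algorithm 2 are poor, and its purpose is to show that Theorem 1 is sharp.

## 5 The giant component and local estimates

The arguments of this section are the standard exploration and sprinkling methods (see Bollobás et al., 2007). We include them because we need explicit errors that are uniform over $\mathcal P_n$.

**Lemma 6.** *There is $\gamma_0\in(0,1/3]$ such that the following hold for all $P\in\mathcal P_n$.*

*(a) If $|U|\le\gamma_0n$ and $v\notin U$, then with probability at least $\gamma_0$ the component of $v$ in $G-U$ has at least $\gamma_0n$ vertices.*

*(b) There is a random component $\Gamma$ of $G$ with $\mathbb P[|\Gamma|<\gamma_0n]\le C/n$ and, for all $v$ and $h$,*
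$$\mathbb P[|\mathcal C_v|\ge h,\ v\notin\Gamma]\le e^{-\gamma_0h}+C/n.$$

**Proof.** Let $\psi$ be the Perron vector of $P$, with largest entry $1$ and eigenvalue $\varrho$. The eigenvalue equation at the largest entry gives $\sum_j\psi_j\ge n\varrho/L$. Since $\varrho\psi_i\ge(\sum_j\psi_j-1)/(Ln)$, every entry is at least $1/(2L^2)$.

Fix a small $\varepsilon=\varepsilon(L)$ and a set $U$ with $|U|\le\varepsilon n$. Write $G-U=H\cup H'$, where $H$ and $H'$ are independent, $H$ has edge probabilities $(1-\varepsilon)p_{ij}$, and $H'$ has edge probabilities at least $\varepsilon/(Ln)$.

Explore $H$ one vertex per step, choosing a new root whenever a component is finished. When $v$ is processed, add to a running sum the $\psi$-weight of its newly discovered neighbors, minus $\psi_v$. The sum equals the weight of the queue minus the weight of the roots. It is therefore negative whenever a component is finished.

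Each increment has conditional variance at most $L$. While at most $\varepsilon n$ vertices are discovered, its conditional mean is at least
$$(1-\varepsilon)(\varrho\psi_v-2\varepsilon L)-\psi_v\ge1/(4L^3).$$
Let $s_0=\lfloor\varepsilon n/(4L)\rfloor$. The number of vertices discovered in $s_0$ steps is dominated by $s_0+\mathrm{Bin}(ns_0,L/n)$. By the inequalities of Chebyshev and Kolmogorov, with probability at least $1-C/n$ this number is at most $\varepsilon n$ and the martingale part of the sum stays above $-s_0/(16L^3)$. The sum is then positive at all steps between $s_0/2$ and $s_0$. Hence the largest component $\Gamma'$ of $H$ has at least $\varepsilon n/(9L)$ vertices.

Condition on such an $H$ and on the edges of $H'$ that do not touch $\Gamma'$. If $v\notin\Gamma'$ and its component in $G-U-\Gamma'$ has $j$ vertices, then $H'$ fails to join that component to $\Gamma'$ with probability at most $e^{-\gamma j}$. This proves (a). For (b), take $U=\emptyset$ and let $\Gamma$ be the component of $G$ containing $\Gamma'$. ∎

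Recall that $h=O(\log n)$. Let $\beta_u^U$ be the probability that $u$ is big in $G-U$, let $\beta_u=\beta_u^\emptyset$, and define
$$\lambda_v=\sum_up_{uv}\beta_u,\qquad y_v=1-e^{-\lambda_v},\qquad\eta_U=e^{-\gamma_0h}+\frac h{\sqrt n}+\frac{h|U|}n.$$
Lemma 6(a) gives $\gamma\le\lambda_v\le L$.

**Lemma 7.** *Let $|U|\le\gamma_0n$.*

*(a) Color $V\setminus U$ by fair coins. For $v\in U$, let $Z_v$ count the blue neighbors of $v$ that are big in $G-U$. Given $G-U$ and the coloring, consider the total variation distance between the law of $Z_v$ and $\mathrm{Poi}(\lambda_v/2)$. Its expectation is at most $C\eta_U$.*

*(b) For $v\notin U$, we have $|\beta_v^U-y_v|\le C\eta_U$.*

*(c) For every $v$, we have $|c_v-y_v\sum_u\beta_u|\le Cn\eta_\emptyset$.*

**Proof.** Explore from $u$, revealing one pair at a time, until $h$ vertices are found or the component is exhausted. Let $F_u$ be the set found. It intersects a fixed set $S\not\ni u$ with probability at most $Lh|S|/n$. Consequently
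$$0\le\beta_u-\beta_u^S\le Lh|S|/n.\tag{3}$$
A vertex $u'\ne u$ lies in $F_u$ with probability at most $Lh/n$. Given an exploration that avoids $u'$, the graph $G-F_u$ is unexposed, and each pair leaving $F_u$ is absent or unexposed. By the argument for (3), the conditional probability that $u'$ is big is within $Lh^2/n$ of $\beta_{u'}$. So the indicators that $u$ and $u'$ are big have covariance $O(h^2/n)$. The same holds in $G-U$.

(a) Conditionally, $Z_v$ is a sum of independent Bernoulli variables with mean
$$\sum_{u\notin U}p_{uv}\,\mathbb I\{u\text{ is blue and big in }G-U\}.$$
This random mean has expectation $\lambda_v/2+O(h|U|/n)$ and variance $O(h^2/n)$. Le Cam's inequality bounds the distance to the Poisson law with the same mean by $\sum_up_{uv}^2\le L^2/n$. The distance between two Poisson laws is at most the difference of their means, and (a) follows.

(b) Apply the same argument with $U=\{v\}$ and all vertices blue. It shows that $v$ has a neighbor that is big in $G-v$ with probability $y_v+O(\eta_\emptyset)$. This event implies that $v$ is big.

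If $v$ is big and the event fails, then $|\mathcal C_v|\le1+h\deg v$. Hence $v\notin\Gamma$, or $|\Gamma|<\gamma_0n$, or $\deg v\ge(\gamma_0n-1)/h$. By Lemma 6(b) and Markov's inequality, this case has probability $O(\eta_\emptyset)$. Thus $\beta_v=y_v+O(\eta_\emptyset)$, and (3) gives (b).

(c) Components with fewer than $h$ vertices contribute at most $h$ to $c_v$. By Lemma 6(b), two given vertices are both big and in different components with probability $O(\eta_\emptyset)$. Therefore
$$c_v=\sum_u\mathbb P[u\text{ and }v\text{ are big}]+O(n\eta_\emptyset)=\beta_v\sum_u\beta_u+O(n\eta_\emptyset).$$
Now apply (b). ∎

## 6 Proofs of Theorem 1 and Proposition 2

For $\delta\in(0,1/2]$ and $\theta\in\{0,1\}^n$, set $w_i=2(1+\delta\theta_i)$ and $p_{ij}=w_iw_j/n$. Then $4\le np_{ij}\le9$, so $P\in\mathcal P_n$. Call $i$ *heavy* if $\theta_i=1$ and *light* otherwise. By symmetry, vertices of equal weight have equal influence.

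**Lemma 8.** *If $i$ is heavy and $j$ is light, then $c_i-c_j\ge\gamma\delta n$.*

**Proof.** For a component $B$ of $G-\{i,j\}$, let $\pi_B$ and $\pi'_B$ be the probabilities that $i$ and $j$, respectively, have a neighbor in $B$. The difference $|\mathcal C_i|-|\mathcal C_j|$ vanishes unless the edge $\{i,j\}$ is absent and no $B$ is adjacent to both vertices. Hence
$$c_i-c_j=(1-p_{ij})\,\mathbb E\sum_B|B|\,(\pi_B-\pi'_B)\prod_{B'\ne B}(1-\pi_{B'}\pi'_{B'}).$$
The product is at least $(1-9/n)^n\ge e^{-10}$. By telescoping,
$$\pi_B-\pi'_B\ge e^{-10}\sum_{u\in B}(p_{iu}-p_{ju})\ge4e^{-10}\delta|B|/n.$$
Finally, $\mathbb E\sum_B|B|^2\ge\gamma n^2$ by Lemma 6(a). ∎

Draw the $\theta_i$ independently with $\mathbb P[\theta_i=1]=4\alpha/3$. The prior odds of being heavy are then at most $4\alpha$. We bound from below the expected number $N_0$ of rounds in which a light vertex is selected. For this purpose we may assume that the learner is deterministic.

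View a probe as revealing, one at a time, the pairs at the probed vertex that are still unrevealed in that round. Let $\Lambda_v(t)$ be the log-likelihood ratio of the first $t$ rounds for $\theta_v=1$ against $\theta_v=0$, with all other coordinates at their true values.

A revealed pair $\{u,v\}$ with edge indicator $X$ contributes to $\Lambda_v$ the term
$$X\log\frac pq+(1-X)\log\frac{1-p}{1-q}=g\,(X-p)+\mathrm{kl}(p,q),\tag{4}$$
where $q=2w_u/n$, $p=(1+\delta)q$, and
$$0\le g=\log\frac{p(1-q)}{q(1-p)}\le2\delta,\qquad0\le\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}\le2\delta^2p.$$
The term is negative if $X=0$ and at most $\delta$ if $X=1$. If $v$ is heavy, then $X$ is Bernoulli$(p)$ given $\theta$ and the past.

Let $\Lambda_v^{\rm pas}(t)$ be the *passive* part of $\Lambda_v(t)$, coming from the rounds in which $v$ is not selected. Define
$$J=\begin{cases}1,&kT\le n^{9/10},\\ m+\ell,&\text{otherwise},\end{cases}\qquad D=\frac{\ell}{\log(1+\sqrt{\ell/J})}\ \ge\ \sqrt{J\ell}\ \ge\ 1.$$

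**Lemma 9.** *For every $\theta$, with probability at least $3/4$, we have $\Lambda_v^{\rm pas}(t)\le C(\delta D+\delta^2J)$ for all heavy $v$ and all $t\le T$.*

**Proof.** Say that $v$ is *seen* in a round if it is not selected and a revealed pair at $v$ is an edge. An unselected vertex cannot be probed before it is seen. So, given the past, it is seen in a round with probability at most $9k/n$.

Let $K_v$ be the number of rounds in which $v$ is seen. It is dominated by a binomial variable of mean at most $9m$.

- If $kT\le n^{9/10}$, then $\mathbb P[K_v\ge11]\le(9m)^{11}\le Cn^{-11/10}$.
- Otherwise, $\mathbb P[K_v\ge16m+2\ell]\le e^{9(e-1)m-16m-2\ell}\le n^{-9/5}$.

Thus, with probability at least $7/8$, we have $K_v\le16J$ for every $v$. On this event, at most $kT+nK_v\le17Jn$ pairs are revealed passively at each vertex.

Fix a heavy $v$. Up to and including the first edge through which it is seen, $\Lambda_v^{\rm pas}\le\delta$. Over the next $17Jn$ or fewer passive pairs at $v$, let $S$ be the running sum of $\frac g{2\delta}(X-p)$. The probabilities $p$ of these pairs add up to at most $153J$. For $\sigma\ge0$, the process
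$$\exp\Big(\sigma S-(e^\sigma-1-\sigma)\sum p\Big)$$
is a supermartingale. Take $\sigma=\ell/D$, for which $e^\sigma-1-\sigma\le\ell/(2J)$. By the maximal inequality, conditionally on $v$ being seen, $S$ reaches $85D$ with probability at most $e^{-85\ell+77\ell}=e^{-8\ell}$.

The expected number of vertices ever seen is at most $\min\{n,9kT\}\le9e^\ell$. Hence $S$ reaches $85D$ for some heavy vertex with probability at most $9e^{-7\ell}<1/8$. Outside the two exceptional events, (4) gives
$$\Lambda_v^{\rm pas}\le\delta+170\,\delta D+306\,\delta^2J.$$

If the whole graph is revealed, then $J=T+\ell$ and every vertex has at most $Jn$ revealed pairs. In this case we start $S$ at time zero and take a union bound over the $n\le e^\ell$ vertices. ∎

The learner also gathers evidence about a vertex by selecting it. The next lemma shows that doing so for heavy vertices requires many selections of light ones.

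**Lemma 10.** *Suppose that the learner only selects vertices from a fixed set $W$. Suppose also that, with probability at least $3/4$, we have $\Lambda_v^{\rm pas}(t)\le b$ for all heavy $v\in W$ and all $t\le T$. Then*
$$N_0\ge\frac{\gamma T}{1+\alpha e^b(1+\delta^2T)}.$$

**Proof.** Call round $t$ *regular* if $A_t$ is heavy and $\Lambda_{A_t}(t-1)\le b+1$. Let $N_1$ be the expected number of regular rounds. Conditioning on the coordinates other than $v$ and changing measure gives
$$\mathbb P[A_t=v,\ \theta_v=1,\ \Lambda_v(t-1)\le b+1]\le4\alpha e^{b+1}\,\mathbb P[A_t=v,\ \theta_v=0].$$
Summing over $v$ and $t$, we get
$$N_1\le4\alpha e^{b+1}N_0.\tag{5}$$

Let $\widetilde\Lambda_v(t)$ be the contribution to $\Lambda_v(t)$ of the regular rounds in which $v$ is selected. Given $\theta$, whether a round is regular is determined when it starts. By (4), each such round adds a martingale difference of conditional variance at most $36\delta^2$ and a drift in $[0,18\delta^2]$.

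Apply Kolmogorov's inequality to the martingale and Markov's inequality to the drift, both at level $1/2$, and sum over $v$. This yields
$$\mathbb P\big[\widetilde\Lambda_v(t)>1\text{ for some }v,t\big]\le180\,\delta^2N_1.$$
Suppose that this event does not occur and that the passive bound holds. By induction on $t$, every round that selects a heavy vertex $v$ is regular, because then
$$\Lambda_v(t-1)=\Lambda_v^{\rm pas}(t-1)+\widetilde\Lambda_v(t-1)\le b+1.$$
Therefore $N_0+N_1\ge T(3/4-180\,\delta^2N_1)$. Combining this with (5) proves the lemma. ∎

**Proof of Theorem 1.** Write $\Psi(x)$ for the expression (1) with $d$ replaced by $x$. We first prove a lower bound $\gamma n\Psi(x)$ for any $x\ge D/6$. In this step, $z$ is also computed from $x$.

Take $\delta=\varepsilon\Psi(x)/T$ for a small constant $\varepsilon\le1/2$. Then $\delta D\le6\varepsilon\log(1+z)$. Assumption 1 gives $\log(1+z)\le C\ell$, so
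$$\delta^2J\le(\delta D)^2/\ell\le C\delta D.$$
For small enough $\varepsilon$, Lemma 9 therefore lets us use $b=\log(1+z)$ and $W=V$ in Lemma 10. Since $z\le\alpha^{-1/2}$ and $T/x^2\le1/(\alpha z^2)$, we have
$$\alpha e^b\le2,\qquad\alpha e^b\delta^2T\le\frac{(1+z)\log^2(1+z)}{z^2}\le1.$$
Hence $N_0\ge\gamma T$. Averaging extends this to randomized learners.

By Chebyshev's inequality, more than $\alpha n$ vertices are heavy except with probability $12/(\alpha n)$, which tends to zero. So there is a $\theta$ with more than $\alpha n$ heavy vertices under which light vertices are selected at least $\gamma T$ times in expectation. For this $\theta$, the benchmark $c_\alpha^*$ is the influence of a heavy vertex. Lemma 8 gives $R_T^\alpha\ge\gamma\delta nT\ge\gamma n\Psi(x)$.

Now choose $x=\max\{d,\sqrt{\alpha T}\}$, for which $\Psi(x)\asymp\Psi$. If $kT\le n^{9/10}$, then $D\le2d$. Otherwise $D\le2\sqrt{J\ell}\le2d+2\ell$, which is at most $6x$ by Assumption 2. This proves the lower bound $\gamma n\Psi$.

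Finally, take $\delta=1/2$. The first selected vertex is light with probability at least $1/3$, so the same argument gives an instance with regret at least $\gamma n$. The worse of the two instances proves the theorem. ∎

Without Assumption 2 we may still take $x=d+\ell$. Since $\Psi(x)\ge(d/x)\Psi$, this loses at most a factor $1+\log(1+\ell)=O(\log\log n)$.

**Proof of Proposition 2.** Modify a deterministic anonymous learner by renaming the $i$-th distinct vertex that it selects as $i$. For each sequence of feedback values, the original and modified selections differ by a permutation of $V$. The prior is invariant under permutations, so $N_0$ is unchanged.

The modified learner only selects from $W=[T]$. With probability at least $1-9kT^2/n\ge3/4$, no vertex of $W$ is ever seen, so Lemma 10 applies with $b=0$. The choice $\delta=\frac12\min\{1,(\alpha T)^{-1/2}\}$ gives $N_0\ge\gamma T$. We conclude as in the proof of Theorem 1. ∎

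## 7 Proof of Theorem 3

Let $y_\alpha=1-e^{-\lambda_\alpha}$ be the $(\lfloor\alpha n\rfloor+1)$-st largest of the $y_v$. Define the *loss* of $v$ as $\Delta_v=(y_\alpha-y_v)_+$, and call $v$ *good* if $\Delta_v=0$. More than $\alpha n$ vertices are good. The error in Lemma 7(c) is uniform in $v$, so it also bounds the error in every order statistic. Thus
$$R_T^\alpha\le n\,\mathbb E\sum_{s=1}^T\Delta_{A_s}+CnT\eta_\emptyset\le n\,\mathbb E\sum_{s=1}^T\Delta_{A_s}+Cn.\tag{6}$$
The last step uses $e^{-\gamma_0h}\le1/\bar n\le1/T$ and $T\le n^{1/4}$. The total loss is at most $T$, so it suffices to bound its expectation by $C+C(T/d)\log(1+z)$.

### 7.1 The index policy

**Lemma 11.** *Consider $M$ arms with rewards in $[0,1]$, independent and identically distributed for each arm, and with possibly random means $\mu_1,\dots,\mu_M$. Fix $\mu\le1$, and let $I$ be the first index with $\mu_I\ge\mu$, or $\infty$ if there is none. If $\mathbb P[I>i]\le(1-a)^i$ for all $i\le M$, then Algorithm 1 satisfies*
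$$\mathbb E\sum_{s=1}^t(\mu-\mu_{A_s})_+\le5\sqrt{t/a}+te^{-aM}.$$

**Proof.** Condition on the arms, and suppose that $I$ is among the retained indices. Let $Y\ge0$ be the largest amount by which the index of arm $I$ ever falls below $\mu$. Write $S_{I,j}$ for the sum of its first $j$ rewards. By Hoeffding's lemma, $\exp(8x(j\mu_I-S_{I,j})-8x^2j)$ is a supermartingale. Therefore $\mathbb P[Y>x]\le e^{-8xb_I}$ and $\mathbb EY\le1/(8b_I)$.

At its last selection, any arm $i$ had index at least $\mu-Y$. So its final totals satisfy
$$S_i\ge(\mu-Y)\tau_i-b_i-1,$$
which also holds when $\tau_i\le1$. Sum over the arms with $\mu_i<\mu$ and use $\mathbb ES_i=\mu_i\mathbb E\tau_i$. The conditional expectation of the sum in the lemma is then at most
$$\frac t{8b_I}+\sum_i(b_i+1)\le\Big(\frac{(1+aI)^2}8+3\Big)\sqrt{t/a}.$$
Comparison with a geometric variable gives $\mathbb E[(1+aI)^2\,\mathbb I\{I\le M\}]\le5$. The index $I$ fails to be retained with probability at most $e^{-aM}+e^{-\sqrt{at}}$, and $te^{-\sqrt{at}}\le\sqrt{t/a}$. ∎

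Suppose that $d\le C_0\sqrt{\alpha T}$. For large $C_1$ we have $k\ge h$, so the rewards can be observed. Lemmas 7(b) and 11, with $\mu=y_\alpha-C\eta_\emptyset$, bound the expected loss by $6\sqrt{T/\alpha}+C$. This proves the theorem in the first case of Algorithm 2.

### 7.2 Screening

Assume from now on that $d>C_0\sqrt{\alpha T}$, where $C_0\ge1$.

We first show that $\bar n\le k^2$ if $C_0$ is large. If $k^2<\bar n$, then $k<T$. This gives $T>\sqrt{\bar n}$ and $m\le1$, so Assumption 1 yields $d\le C\ell\le C\sqrt{\alpha T}$, a contradiction. Using also $T\le n^{1/4}$ and $k\le n$, we obtain
$$\ell\le\log(2+k^2),\qquad\alpha\ge k^{-1/100}/L,\qquad m\le k^{1/4},\qquad d\le Ck^{1/8}\ell.\tag{7}$$
In particular, $C_0<d/\sqrt\alpha\le Ck^{1/7}$. By choosing $C_0$ last, we may therefore assume that $k$ exceeds any given constant.

Put $d_t=d\sqrt{t/T}$.

**Lemma 12.** *Condition on the past of an epoch of length $t\le T$. The list produced by the epoch can be coupled with an ideal list $(v_1,\dots,v_M)$, a $\sigma$-field $\mathcal G$ and an event $\mathcal E\in\mathcal G$ so that the following hold.*

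*(a) $\mathbb P[\mathcal E^c]+\mathbb P[\text{the two lists differ}]\le e^{-\gamma t}+C/d$.*

*(b) Given $\mathcal G$, the vertices $v_i$ are independent. On $\mathcal E$, for all $i$ and $x\ge0$,*
$$\mathbb P[\Delta_{v_i}>x\mid\mathcal G]\le\frac C\alpha\,e^{-\gamma xd_t}\,\mathbb P[v_i\text{ is good}\mid\mathcal G]+\frac1{2d}.$$

**Proof.**

**Step 1: Poisson marks.** For large $k$, the pools satisfy $|U|\le k^{1/10}/\min\{1,m_t\}$. Together with (7), this gives
$$|U|\le nk^{-9/10},\qquad|U|\,m_t\le k^{7/20},\qquad\eta_U\le3h/\sqrt k\le C/d.\tag{8}$$

Let $\mathcal G_0$ be generated by the pools, the colorings and the graphs $G_s-U$. It determines the selections and the breadth-first searches. Let $\mathcal G$ also contain the edges between $U$ and the red vertices, so that it determines all meetings. Given $\mathcal G_0$, meetings are independent across vertices and rounds, each with probability at most $Lk/n$. Their expected number is at most $Lk^{7/20}$.

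Ignore the budget for a moment. Given $\mathcal G$, different marks depend on disjoint sets of unexposed edges to blue vertices. They are therefore independent, with the conditional laws described in Lemma 7(a). Couple each mark of $v$ optimally with a $\mathrm{Poi}(\lambda_v/2)$ variable, independently across marks. Define the ideal list using these Poisson marks.

The total variation distances are $\mathcal G_0$-measurable. Hence some coupling fails with probability at most
$$|U|\,t\cdot\frac{Lk}n\cdot C\eta_U\le Chk^{-3/20}\le C/d.$$
Given $\mathcal G$, computing a mark takes at most $1+Lh$ probes in expectation. By Markov's inequality, the budget is exceeded in some round with probability at most $Chk^{7/20}/k\le C/d$.

**Step 2: eligible vertices.** Let $\mathcal E$ be the event that every pool has at most $CN$ eligible vertices, of which at least $\gamma\alpha N$ are good.

By Lemma 6(a), in each round the search probes at least $\gamma_0k/2$ red vertices with conditional probability at least $\gamma_0/2$. Except with probability $e^{-\gamma t}$, this happens in at least $\gamma_0t/4$ rounds.

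Condition on $\mathcal G_0$ with this property, and set $\gamma_1=\gamma_0^2/(32L)$. The number $X$ of meetings of a given $v\in U$ is a sum of independent indicators with $2\gamma_1m_t\le\mathbb EX\le Lm_t$. The Paley–Zygmund and Markov inequalities give
$$\gamma\min\{1,m_t\}\le\frac{\mathbb EX}{4(1+\mathbb EX)}\le\mathbb P[X\ge r]\le L\min\{1,m_t\}.$$

At least $\alpha n-M\ge\alpha n/2$ vertices of $V\setminus Q$ are good. By the Chernoff bound for sampling without replacement, a pool contains a fraction at least $\alpha/4$ of good vertices except with probability $e^{-\gamma\alpha N}$. Eligibility is independent across vertices given $\mathcal G_0$, so two further Chernoff bounds show that
$$\mathbb P[\mathcal E^c]\le e^{-\gamma t}+3Me^{-\gamma\alpha N}.$$
Since $\alpha N\ge k^{1/20}$ for large $k$, this proves (a).

**Step 3: the winning score is large.** Let $\mu=r\lambda_\alpha/2$, so that $\mu\asymp1+m_t$. For a small constant $\gamma_2$, put
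$$\zeta=\gamma_2\Big(\frac\ell{\log(1+\ell)}+\sqrt{m_t\ell}\Big)\ge\gamma_2d_t.$$
For large $k$ we have $\zeta\ge\max\{2,\sqrt\mu\}$. The interval $[\mu+\zeta,\mu+2\zeta]$ then contains at least $\zeta/2$ integers $j$, each at most $2\zeta^2$. We use $j!\le e\sqrt j\,(j/e)^j$ and $j\log(j/\mu)-j+\mu\le(j-\mu)\log(j/\mu)$ to get
$$\mathbb P[\mathrm{Poi}(\mu)\ge\mu+\zeta]\ge\tfrac18\exp\big(-2\zeta\log(1+2\zeta/\mu)\big).$$

We claim that $2\zeta\log(1+2\zeta/\mu)\le C\gamma_2\ell$. If the first term in $\zeta$ is the larger, this follows from $\log(1+2\zeta/\mu)\le C\log(1+\ell)$. Otherwise it follows from $\log(1+2\zeta/\mu)\le2\zeta/\mu$. By (7), we can thus fix $\gamma_2$ so that the tail probability is at least $k^{-1/50}$.

Given $\mathcal G$, the integer parts of the ideal scores are independent $\mathrm{Poi}(r\lambda_v/2)$ variables. Good vertices have mean at least $\mu$. Call a score *high* if its integer part is at least $\mu+\zeta$. On $\mathcal E$, the winning score of a pool fails to be high with probability at most
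$$\exp(-\gamma\alpha Nk^{-1/50})\le1/(2d).$$

**Step 4: who wins.** Let $f_\nu(s)=e^{-\nu}\nu^{\lfloor s\rfloor}/\lfloor s\rfloor!$ be the density of a score with Poisson mean $\nu$, and let $F_\nu$ be its distribution function.

Consider an eligible vertex $v$ with $\Delta_v>x$. Then $\lambda_v\le\lambda_\alpha-x$, so its mean is $\nu=\mu(1-\epsilon)$ with $\epsilon\ge x/L$. For a high score $s$,
$$\frac{f_\nu(s)}{f_\mu(s)}=e^{\mu\epsilon}(1-\epsilon)^{\lfloor s\rfloor}\le e^{-x\zeta/L},\qquad F_\nu(s)\ge F_\mu(s).$$

Now let $v'$ be a good eligible vertex in the same pool, with mean $\nu'\ge\mu$. The ratio $f_{\nu'}/f_\mu$ is nondecreasing, so $F_{\nu'}(s)\le F_\mu(s)f_{\nu'}(s)/f_\mu(s)$. Consequently, for high $s$,
$$\frac{f_\nu(s)}{F_\nu(s)}\le e^{-x\zeta/L}\,\frac{f_{\nu'}(s)}{F_{\nu'}(s)}.$$
Multiply both sides by the product of the distribution functions of all eligible vertices of the pool, and integrate over high $s$. This gives
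$$\mathbb P[v\text{ wins with a high score}\mid\mathcal G]\le e^{-x\zeta/L}\,\mathbb P[v'\text{ wins}\mid\mathcal G].$$
Sum over the at most $CN$ choices of $v$ and average over the at least $\gamma\alpha N$ choices of $v'$. With Step 3, this proves the inequality in (b). The winners are conditionally independent because the pools are disjoint. ∎

### 7.3 Summing over the epochs

The first epoch has loss at most $1$. Consider an epoch of length $t\ge2$. It starts in round $t$, so $t\le T$. Losses are nonnegative, so we may treat the last epoch as complete.

Apply Lemma 12 to the preceding epoch, noting that $d_{t/2}=d_t/\sqrt2$. At a cost of $t(e^{-\gamma t}+C/d)$ in expected loss, we may run the present epoch on the ideal list and assume that $\mathcal E$ holds. Note that $z\ge1$.

**Case $d\ge\sqrt T$.** Here $z=\alpha^{-1/2}$ and the algorithm always selects $v_1$. By Lemma 12(b), its expected loss over the epoch is at most
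$$t\int_0^1\min\Big\{1,\frac C\alpha e^{-\gamma xd_t}\Big\}\,dx+\frac t{2d}\le\frac{Ct}{d_t}\log(1+z).$$

**Case $d<\sqrt T$.** Here $\alpha z^2=d^2/T<1$. Take $x=C(\log z)/d_t$, with $C$ large enough that the exponential in Lemma 12(b) is at most $z^{-2}$. Since good vertices have loss zero, the probability $\pi=\mathbb P[\Delta_{v_i}\le x\mid\mathcal G]$ satisfies
$$1-\pi\le\frac{CT}{d^2}\,\pi+\frac12.$$
Hence $\pi\ge a:=\gamma_3d^2/T$ for a suitable constant $\gamma_3\le1$.

By Lemma 7(b), whatever the new pools $U$ are, a listed vertex with loss at most $x$ has mean observed reward at least $y_\alpha-x-C\eta_U$. The $v_i$ are conditionally independent, so Lemma 11 applies with this threshold. The expected loss is at most
$$tx+Ct\eta_U+5\sqrt{t/a}+te^{-aM}\le\frac{Ct}{d_t}\log(1+z).$$
Here we used (8), the relation $\sqrt{t/a}\asymp t/d_t$, and $aM\ge\gamma_3\alpha M\ge\gamma k^{1/100}$.

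In both cases, $t/d_t=\sqrt{tT}/d\ge t/d$. Summing over the powers of two $t\le T$ gives
$$\mathbb E\sum_{s=1}^T\Delta_{A_s}\le1+\sum_t\Big(te^{-\gamma t}+\frac{C\sqrt{tT}}d\log(1+z)\Big)\le C+\frac{CT}d\log(1+z).$$
With (6), this proves Theorem 3. ∎
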